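# A Short Proof of Existence and Convergence for the Expected Residual Minimization of Stochastic Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang and Zhou proved that the expected residual minimization (ERM) problem for a stochastic absolute value equation is solvable under an $R_0$ condition, and that its Monte Carlo approximation converges. We give a short proof of this theorem for continuous, square-integrable data. All residuals lie in one function space of dimension at most $2n+1$, so a single Gram matrix controls the relative sampling error on the whole of $\Re^n$. The only probabilistic input is the strong law of large numbers for the entries of this matrix. When the support set is compact, Hoeffding's inequality for the same entries gives exponential convergence of the optimal values with explicit constants. The $R_0$ condition is needed only for boundedness. We also reprove the robustness estimate for finitely many solvable scenarios under the original $R_0$ and BD-regularity assumptions.

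**Keywords** Stochastic absolute value equations · Expected residual minimization · Sample average approximation · Gram matrix

## 1 Introduction

Given $A,B\in\Re^{n\times n}$ and $b\in\Re^n$, the absolute value equation (AVE) asks for $x\in\Re^n$ with

$$Ax+B|x|=b, \tag{1}$$

where $|x|$ is taken entry by entry. Much of the interest in (1) comes from its connection with linear complementarity problems [8]. When the data depend on a random vector $\omega\in\Omega$, one obtains the stochastic absolute value equation (SAVE)

$$A(\omega)x+B(\omega)|x|=b(\omega). \tag{2}$$

Usually no single $x$ solves (2) in every scenario. The expected residual minimization (ERM) approach therefore minimizes the mean squared residual, and its sample average approximation replaces the mean by an average over samples. Chen and Fukushima [1] introduced ERM for stochastic linear complementarity problems, and that theory was developed in [2, 6]. Du et al. [4] treated (2) with $B(\omega)=-I$, and Tang and Zhou [14] treated the general case.

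The main result of [14] is its Theorem 4. Suppose that the data are continuous and square-integrable, and that they form an $R_0$ pair at a point of positive density. Then the sampled problems eventually have nonempty bounded solution sets, and accumulation points of their solutions solve the ERM problem with probability one. Theorem 5 of [14] adds an exponential rate when $\Omega$ is compact.

The proofs in [4, 14] follow the scheme of [1]. In [14], the $R_0$ property is first shown to survive small perturbations. Level sets are then bounded by contradiction, and that argument is repeated for the sampled problems. Next, a random Lipschitz estimate justifies passing to the limit. Finally, the rate is drawn from a uniform large deviation theorem of Shapiro and Xu [13]. The general theory of sample average approximation [12, Chap. 5] offers another route, but it needs a uniform law of large numbers and a compact set that traps the minimizers.

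We replace these steps by one inequality, (7) below. The device behind it is well known in least squares approximation. Cohen, Davenport and Leviatan [3] compare empirical and mean square norms on a finite-dimensional space through the Gram matrix of an orthonormal basis. Eigel, Schneider and Trunschke [5] use such comparisons for nonlinear model classes and for residual minimization. Including the right-hand side in the subspace is standard in randomized linear algebra [11, 15]. Our observation is that the device applies directly to (2): however $x$ and $|x|$ are related, the residual is a linear combination of the same $2n+1$ random vectors. This gives the following.

(i) For continuous, square-integrable data, we prove [14, Theorems 3 and 4] from the Gram–Schmidt process and the scalar strong law of large numbers. No density is required, and the convergence assertion needs no $R_0$ condition.

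(ii) If moreover $\Omega$ is compact, we obtain [14, Theorem 5] with explicit constants. The minimizers need not be confined to a compact set.

(iii) Under their original hypotheses, we prove the error bound and the robustness estimate of [14, Theorems 6 and 7] by one compactness argument.

Section 2 contains the proofs of (i) and (ii). Section 3, which is independent of them, proves (iii). Section 4 concludes the paper.

## 2 ERM Formulation for SAVE

Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm, and "w.p.1" means "with probability one". Let $\omega^1,\omega^2,\dots$ be independent copies of $\omega$, let $N_k\to\infty$, and put

$$F(x,\omega):=A(\omega)x+B(\omega)|x|-b(\omega).$$

The ERM problem and its sample average approximation are

$$\min_{x\in\Re^n}\ \Theta(x):=\mathbb E\big[\|F(x,\omega)\|^2\big], \tag{3}$$

$$\min_{x\in\Re^n}\ \Theta_k(x):=\frac1{N_k}\sum_{i=1}^{N_k}\|F(x,\omega^i)\|^2. \tag{4}$$

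Their solution sets are denoted by $\mathcal S^*$ and $\mathcal S_k^*$, and we write $\theta:=\inf\Theta$.

**Assumption A** The functions $A(\cdot)$, $B(\cdot)$ and $b(\cdot)$ are continuous on $\Omega\subset\Re^m$, and
$$\mathbb E\big[(\|A(\omega)\|+\|B(\omega)\|+\|b(\omega)\|)^2\big]<+\infty .$$

**Definition 1** ([14]) The matrices $\{A,B\}$ form an *$R_0$ pair* if $x=0$ is the only solution of $Ax+B|x|=0$.

We call $\bar\omega\in\Omega$ a *support point* if each of its neighborhoods has positive probability. In [14], $\omega$ has a continuous density $\rho$, and the $R_0$ condition is imposed at a point with $\rho(\bar\omega)>0$. Such a point is a support point, because $\rho\ge\rho(\bar\omega)/2$ on the intersection of $\Omega$ with any small ball about $\bar\omega$, and this intersection has positive volume. The positivity of that volume is a tacit convention of [14], used in the proof of Theorem 3 there; see Remark 2.

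If $A$, $B$ and $b$ all vanish almost surely, then $\Theta\equiv\Theta_k\equiv0$ w.p.1 and no support point gives an $R_0$ pair. We set this trivial case aside.

The $2n+1$ columns of $A(\cdot)$, $B(\cdot)$ and $b(\cdot)$ belong to the Hilbert space of square-integrable random vectors in $\Re^n$, with inner product $\mathbb E[f^Tg]$. The Gram–Schmidt process gives an orthonormal basis $u_1,\dots,u_d$ of their span. Here $1\le d\le 2n+1$, and each $u_j$ is a fixed linear combination of the columns. Define

$$U(\omega):=[u_1(\omega),\dots,u_d(\omega)],\qquad H_k:=\frac1{N_k}\sum_{i=1}^{N_k}U(\omega^i)^TU(\omega^i),\qquad \delta_k:=\|H_k-I\|.$$

Orthonormality says that $\mathbb E[U(\omega)^TU(\omega)]=I$.

**Lemma 1** *Let Assumption* A *hold. There are constant $\hat A,\hat B\in\Re^{d\times n}$ and $\hat b\in\Re^d$ such that, for all $\omega$ outside one set of probability zero,*

$$A(\omega)=U(\omega)\hat A,\qquad B(\omega)=U(\omega)\hat B,\qquad b(\omega)=U(\omega)\hat b. \tag{5}$$

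*They satisfy*

$$\Theta(x)=\big\|\hat Ax+\hat B|x|-\hat b\big\|^2,\qquad\forall x\in\Re^n. \tag{6}$$

*Moreover, w.p.1, we have $\delta_k\to0$ and*

$$(1-\delta_k)\Theta(x)\le\Theta_k(x)\le(1+\delta_k)\Theta(x),\qquad\forall x\in\Re^n,\ \forall k. \tag{7}$$

*Proof* Expanding each of the finitely many columns in the basis gives (5). Put $y:=\hat Ax+\hat B|x|-\hat b$. Outside the exceptional set, which does not depend on $x$, we have $F(x,\omega)=U(\omega)y$. Hence $\Theta(x)=y^T\mathbb E[U^TU]y=\|y\|^2$, which is (6).

W.p.1 no sample falls in the exceptional set. Then, for all $x$ and $k$,

$$|\Theta_k(x)-\Theta(x)|=|y^T(H_k-I)y|\le\delta_k\|y\|^2=\delta_k\Theta(x).$$

Finally, each of the $d^2$ entries of $H_k$ is a sample mean of an integrable variable $u_j^Tu_l$. The strong law of large numbers gives $H_k\to I$ w.p.1. $\square$

The main theorem now follows.

**Theorem 1** *Let Assumption* A *hold.*

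(a) *Suppose that $\{A(\bar\omega),B(\bar\omega)\}$ is an $R_0$ pair at some support point $\bar\omega$. Then the level sets of $\Theta$ are bounded, and $\mathcal S^*$ is nonempty and bounded. W.p.1, $\mathcal S_k^*$ is nonempty and bounded for all large $k$.*

(b) *W.p.1, for every choice of $x^k\in\mathcal S_k^*$ for large $k$, we have $\Theta(x^k)\to\theta$, and every accumulation point of $\{x^k\}$ belongs to $\mathcal S^*$.*

*Proof* (a) Suppose that $\hat Ax+\hat B|x|=0$. By (5), the continuous function $\omega\mapsto A(\omega)x+B(\omega)|x|$ vanishes almost surely. It therefore vanishes at the support point $\bar\omega$, so $x=0$. Consequently

$$c:=\min_{\|x\|=1}\big\|\hat Ax+\hat B|x|\big\|>0,$$

and (6) and positive homogeneity give $\sqrt{\Theta(x)}\ge c\|x\|-\|\hat b\|$. Thus $\Theta$ is coercive. By (7), so is $\Theta_k$ as soon as $\delta_k<1$. Both functions are continuous, so their level sets are bounded and their solution sets are nonempty and bounded.

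(b) For every $x$, we have $\Theta_k(x^k)\le\Theta_k(x)\le(1+\delta_k)\Theta(x)$. Taking the infimum over $x$ and using the other half of (7), we obtain

$$(1-\delta_k)\Theta(x^k)\le\Theta_k(x^k)\le(1+\delta_k)\theta. \tag{8}$$

Since $\Theta(x^k)\ge\theta$ and $\delta_k\to0$, it follows that $\Theta(x^k)\to\theta$. By (6), $\Theta$ is continuous, so $\Theta(x^*)=\theta$ at every accumulation point $x^*$. $\square$

For the rate we use Hoeffding's inequality [7]: if $Z_1,\dots,Z_N$ are independent and identically distributed with $|Z_i|\le M$, then for $s>0$,

$$\operatorname{Prob}\Big\{\Big|\frac1N\sum_{i=1}^NZ_i-\mathbb E[Z_1]\Big|\ge s\Big\}\le2e^{-Ns^2/(2M^2)}.$$

If $x^k$ is not selected measurably, probabilities involving $x^k$ are to be read as outer probabilities.

**Theorem 2** *Let Assumption* A *hold, let $\Omega$ be compact, and let $x^k\in\mathcal S_k^*$. Put $M:=\max_j\max_{\omega\in\Omega}\|u_j(\omega)\|^2$. Then, for every $\varepsilon>0$ and every $k$,*

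$$\operatorname{Prob}\big\{|\Theta(x^k)-\theta|\ge\varepsilon\ \text{ or }\ |\Theta_k(x^k)-\theta|\ge\varepsilon\big\}\le2d^2e^{-N_k\beta(\varepsilon)}, \tag{9}$$

*where*

$$\beta(\varepsilon):=\frac{\varepsilon^2}{2d^2M^2(\varepsilon+2\theta)^2}.$$

*If $x^*$ is an accumulation point of $\{x^k\}$, then $\theta$ may be replaced by $\Theta(x^*)$ in* (9).

*Proof* Set $t:=\varepsilon/(\varepsilon+2\theta)\in(0,1]$. If $\delta_k<t$, then $\delta_k<1$ and $2\delta_k\theta<(1-\delta_k)\varepsilon$. In that case (8) and $\Theta(x^k)\ge\theta$ give

$$0\le\Theta(x^k)-\theta\le\frac{2\delta_k\theta}{1-\delta_k}<\varepsilon,\qquad|\Theta_k(x^k)-\theta|\le\delta_k\theta<\varepsilon.$$

So the probability in (9) is at most $\operatorname{Prob}\{\delta_k\ge t\}$.

If $\delta_k\ge t$, some entry of the $d\times d$ matrix $H_k-I$ has modulus at least $t/d$. The $u_j$ are continuous, so $M$ is finite and $|u_j^Tu_l|\le M$ on $\Omega$. Applying Hoeffding's inequality with $s=t/d$ to each of the $d^2$ entries proves (9). The last assertion holds because $\Theta(x^*)=\theta$ w.p.1 by Theorem 1(b). $\square$

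**Remark 1** Under Assumption A alone, the minimizers in Theorems 1(b) and 2 always exist. The map $x\mapsto\hat Ax+\hat B|x|$ is linear on each closed orthant, so its range is a finite union of finitely generated cones. Such cones are closed [10, Theorem 19.1]. The range therefore has a point nearest to $\hat b$, and $\mathcal S^*\ne\emptyset$ by (6). The same argument for the empirical distribution gives $\mathcal S_k^*\neq\emptyset$.

**Remark 2** The volume convention mentioned after Definition 1 holds if $\Omega$ is open, is the closure of an open set, or is the support of the density's distribution. It cannot simply be omitted. Take $\Omega=[0,1]\cup\{2\}$, $\rho\equiv1$, $B\equiv0$ and $b\equiv0$, with $A=0$ on $[0,1]$ and $A(2)=I$. The data form an $R_0$ pair at $\bar\omega=2$, but $\mathcal S_k^*=\Re^n$ w.p.1.

We close the section with the sample size. For compact $\Omega$ and $\alpha\in(0,1)$, Theorem 2 shows that $x^k$ is $\varepsilon$-optimal with probability at least $1-\alpha$ once

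$$N_k\ge\beta(\varepsilon)^{-1}\log(2d^2/\alpha).$$

Tang and Zhou [14, Sect. 7] ask for bounds without a sub-Gaussian assumption. If Assumption A holds and the data have finite fourth moments, then $K:=\mathbb E\big[(\sum_j\|u_j\|^2)^2\big]$ is finite. Summing the variances of the entries of $H_k$ gives $\mathbb E[\delta_k^2]\le K/N_k$. By Markov's inequality and the first paragraph of the proof of Theorem 2, the sample size $N_k\ge K(1+2\theta/\varepsilon)^2/\alpha$ then suffices, whether or not $\Omega$ is compact.

## 3 Robustness of ERM Problem

For fixed data, let $F(x):=Ax+B|x|-b$, and let $X^*$ be the solution set of (1). Following [14], we call $F$ *BD-regular* at $x$ if every matrix in its Clarke generalized Jacobian $\partial F(x)$ is nonsingular. Recall that $\partial F(x)$ is the convex hull of the limits of Jacobians at points of differentiability tending to $x$.

The proof of the next result in [14] invokes a proposition of Pang and Qi [9] on semismooth maps. It is enough to use that $F$ is affine on orthants.

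**Theorem 3** (a) *Suppose that $X^*\ne\emptyset$, that $\{A,B\}$ is an $R_0$ pair, and that $F$ is BD-regular at each point of $X^*$. Then there is $\xi>0$ such that*

$$\operatorname{dist}(x,X^*)\le\xi\|F(x)\|,\qquad\forall x\in\Re^n.$$

(b) *Suppose that $\Omega$ is finite and that the hypotheses of* (a) *hold in each scenario $\omega$, with solution set $X^*(\omega)$. Then there is $\eta>0$ such that*

$$\mathbb E[\operatorname{dist}(x,X^*(\omega))]\le\eta\sqrt{\Theta(x)},\qquad\forall x\in\Re^n.$$

*Proof* (a) Let $g(x):=\operatorname{dist}(x,X^*)/\|F(x)\|$ for $x\notin X^*$, and let $g:=0$ on $X^*$. We must show that $g$ is bounded.

The $R_0$ property and homogeneity give $\|F(x)\|\ge c'\|x\|-\|b\|$ for some $c'>0$. Also $\operatorname{dist}(x,X^*)\le\|x\|+\operatorname{dist}(0,X^*)$. So $g$ is bounded outside a large ball, and by compactness it suffices to bound $g$ near each point $\bar x$. If $\bar x\notin X^*$, this follows from continuity.

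Let $\bar x\in X^*$. Every $x$ close enough to $\bar x$ shares a closed orthant with $\bar x$. On that orthant $|z|=Sz$ for a diagonal sign matrix $S$, so $F(x)=V(x-\bar x)$ with $V:=A+BS$. The matrix $V$ is the Jacobian of $F$ at the interior points of the orthant, and these points approach $\bar x$. Hence $V\in\partial F(\bar x)$, so $V$ is nonsingular and $g(x)\le\|V^{-1}\|$. There are only finitely many such $V$, which proves (a).

(b) Let $\eta$ be the largest of the finitely many constants supplied by (a). By the Cauchy–Schwarz inequality,

$$\mathbb E[\operatorname{dist}(x,X^*(\omega))]\le\eta\,\mathbb E[\|F(x,\omega)\|]\le\eta\sqrt{\Theta(x)}.\qquad\square$$

## 4 Conclusions

For square-integrable data, the ERM objective of SAVE is the squared residual of one deterministic rectangular AVE with at most $2n+1$ rows. Sampling changes this objective by a relative error of at most $\delta_k$, simultaneously at all points. The existence and convergence theorem of Tang and Zhou follows from these two facts, and so does their exponential rate on compact support sets. Our constants depend on the distribution through $d$, $M$, $K$ and $\theta$, and we have not optimized their dependence on the dimension. Matrix concentration inequalities, as used in [3], are a natural tool for that question.
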